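# Markov Aggregation in Metric State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-$E^3$ explores with local models, on the grounds that cutting a navigation domain into cells tends to destroy the Markov property. We ask whether better cells would preserve it, and how many are needed. For a vehicle that turns by a fixed angle in a sufficiently roomy planar maze, the answer is arithmetic. Markov error $\epsilon$ is attainable with $\mathrm{poly}(1/\epsilon)$ cells if the rotation, as a complex number, is transcendental or a root of unity. In every other case it takes $\exp(\Theta(1/\epsilon))$ cells. For $k$ badly approximable translations in $d$ dimensions, the least error with $n$ cells of diameter $\alpha$ is $\Theta(n^{-1/k-1/d}/\alpha)$. For rotations with a spectral gap and noise of radius $\sigma$, it is $\Theta(\min\{1,n^{-1/d}/\sigma\})$. All lower bounds allow cells of arbitrary measurable shape.

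## 1 Introduction, Motivation, and Background

State aggregation replaces a large Markov decision process by a finite one whose states are cells of the original space. The replacement is faithful when the current cell and action nearly determine the distribution of the next cell. This condition underlies approximate model minimization [2] and model-preserving abstraction [3].

Kakade, Kearns and Langford [1] proposed local modeling as an alternative. Their Figure 2 explains why aggregation fails for navigation: near a corner where three cells meet, the next cell depends on the exact position. That picture rules out one partition, and leaves open what the *best* partition can do.

We answer this question for the basic kinds of motion. Corners turn out to be harmless. What matters is the set of algebraic relations among the moves. At a fixed small cell diameter, the number of cells needed for a small error $\epsilon$ is as follows.

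| Motion | Cells |
|---|---|
| $k$ badly approximable translations in $d$ dimensions | $\Theta(\epsilon^{-kd/(k+d)})$ |
| Planar vehicle turning by one radian | $O(\epsilon^{-7})$ |
| Planar vehicle turning by $\arccos(-3/5)$ | $\exp(\Theta(1/\epsilon))$ |
| Rigid body turning by $\arccos(-3/5)$ about three axes | no finite number |
| The same body with noise of radius $\sigma$ | $\Theta((\epsilon\sigma)^{-3})$ |

Local modeling does not distinguish between the two planar vehicles, so even in the plane it can be exponentially more economical than any Markov aggregation.

The closest earlier work is in ergodic theory. Katok and Stepin [4] studied how fast a single transformation can be approximated by permutations of cells. Free actions of amenable groups are known to imitate every finite action (see [5]), but this gives no bound on the number of cells of small diameter. In the other direction, Abért and Elek [5] showed that a strongly ergodic action cannot imitate a fixed finite action unless that action is a factor.

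Ioana [6, proof of Theorem A] showed that a spectral gap excludes arbitrarily fine, almost invariant sequences of partitions of a connected compact homogeneous space. The fourth row of the table is thus essentially his, as is the idea of applying the gap to pairs of states in a common cell. We sharpen that obstruction to an inequality that is tight up to an absolute constant, and we find the optimal rate under noise. We know of no earlier form of the planar dichotomy or of the sharp rate for translations.

In control, Delimpaltadakis and Gleizer [7] bound the size of finite abstractions of autonomous systems. Their criterion is the distance between real and abstract trajectories, which improves whenever a grid is made fine enough. The Markov error need not improve.

## 2 Definitions and Assumptions

The state space $S$ has a metric and a uniform probability measure $\mu$. There are finitely many actions, and each action $a$ has a reverse $\bar a$.

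An *aggregation* is a measurable map $\phi$ from $S$ to a finite set. Its fibers are *cells*. The error of an aggregate model $\bar P$ on action $a$ is

$$e_a=E_{s\sim\mu}\,\mathrm{TV}\big(\text{law of }\phi(s')\text{ given }(s,a),\ \bar P(\cdot\mid\phi(s),a)\big).$$

The *Markov error* $\Delta(\phi)$ is the minimum over $\bar P$ of the average of $e_a$ over actions. Let $\Delta(n,\alpha)$ be the infimum of $\Delta(\phi)$ over aggregations with at most $n$ cells, each of diameter at most $\alpha$. The diameter condition makes the cells resolve every 1-Lipschitz reward to within $\alpha$.

For deterministic dynamics, $e_a$ is affine in $\bar P$. Some optimal model is then a deterministic table, and $e_a$ is the probability that the table predicts the wrong cell.

We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|_{\mathbb T}$ for the sup-norm distance from $x$ to the integer vectors. Floors and fractional parts $\{\cdot\}$ act coordinatewise. Matrices carry the operator norm induced by the sup norm.

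**Planar Vehicle.** A maze is a nonempty open set $\Omega\subset[0,1]^2\subset\mathbb C$ bounded by finitely many segments, its walls. A state is $(x,\theta)\in\Omega\times\mathbb T$, with distance $\max(|x-x'|,\|\theta-\theta'\|_{\mathbb T})$. Two *turns* add $\pm\omega$ to $\theta$. Two *drives* add $\pm v(\theta)$ to $x$, where $v(\theta)=\ell e^{2\pi i\theta}$. A drive whose path meets a wall leaves the state unchanged. Put $\lambda=e^{2\pi i\omega}$.

**Translation World.** Here $S=\mathbb T^d$ with the sup metric, and the actions add $\pm v_1,\dots,\pm v_k$. The matrix $V$ with these columns is *badly approximable* if, for some $c_0>0$,

$$\|Vw\|_{\mathbb T}\ge c_0|w|_\infty^{-k/d}\qquad\text{for all }w\in\mathbb Z^k\setminus\{0\}.\tag{1}$$

Such matrices exist for all $k$ and $d$ [8].

**Homogeneous World.** Here $S=G/H$ has dimension $d\ge1$, where $G$ is a compact connected Lie group with a bi-invariant metric and $S$ has the quotient metric. Spheres and the attitude space $SO(3)$ are examples. Action $a$ moves $s$ to a uniform point in the ball of radius $\sigma\ge0$ about $g_as$, where $g_{\bar a}=g_a^{-1}$. With $|\cdot|$ denoting Haar probability, the *expansion* of the moves is

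$$h=\inf_{B\subset G,\ 0<|B|<1}\frac{\operatorname{avg}_a|g_aB\,\triangle\,B|}{2|B|(1-|B|)}.$$

Their *spectral gap* $\gamma$ is one minus the norm of $f\mapsto\operatorname{avg}_a f(g_a\,\cdot)$ on the mean-zero functions in $L^2(G)$. Testing on centered indicators gives $h\ge\gamma$.

The six rotations by $\pm\arccos(-3/5)$ about three orthogonal axes have $\gamma=1-\sqrt5/3$ [9]. More generally, $\gamma>0$ when $G$ is simple and the moves have algebraic entries and generate a dense subgroup [10].

Besides the approximation theorems of Dirichlet and Kronecker and Rokhlin's lemma, we use three standard facts.

1. **Transference** [11, Ch. XI]. For a lattice in a normed space, the covering radius times the dual norm of a shortest nonzero dual vector is at most a constant depending only on the dimension.
2. **Heights** [12, Ch. 1]. The logarithmic Weil height satisfies $\mathrm{ht}(z^m)=|m|\,\mathrm{ht}(z)$. It is subadditive on products, and subadditive up to $\log2$ on sums. It equals $\log|z|$ for nonzero integers, and is positive for nonzero algebraic numbers other than roots of unity.
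3. **Kemperman's inequality** [13]. Nonempty compact subsets of a compact connected group satisfy $|AB|\ge\min(1,|A|+|B|)$.

### 2.1 An Example

Take any $k$ translations of $\mathbb T^2$. By Dirichlet's theorem there are arbitrarily large $Q$ with $\|Qv_i\|_{\mathbb T}\le\epsilon$ for all $i$. Every move then nearly permutes the squares of the $Q\times Q$ grid, so the Markov error is at most $2\epsilon$. This partition is full of corners.

A vehicle is harder, since turning makes many translations available. If $\cos2\pi\omega=-3/5$, the steps at successive headings satisfy

$$5v_{j-1}+6v_j+5v_{j+1}=0.$$

The corresponding route is a closed loop, so the steps must still satisfy this identity after rounding to a grid. But a nonzero integer sequence can obey this recurrence for $L$ terms only if it contains numbers exponentially large in $L$. The grid must therefore be exponentially fine. We will show that no other shape of cell avoids this cost.

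By contrast, a vehicle that knows its moves and sees the nearby walls and rewards meets the Local Modeling Assumption of [1] with one sample. The exploration bound there counts $\alpha$-separated state-actions, of which there are $O(\alpha^{-3})$ for every turning angle.

## 3 Drift Aggregation

On a fixed grid, rounding errors soon carry the state into the wrong cell. Our construction lets the grid drift with these errors, and resets it only when the drift reaches a much larger size $\beta$. The drift has to be a function of the current state, so we read it from the fine digits of that state.

Call $v_1,\dots,v_k\in\mathbb R^d$ *independent* if no nontrivial integer combination of them lies in $\mathbb Z^d$.

**Construction Drift**

Input: independent moves $v_i$; a nonsingular integer matrix $E$; rounded moves $\bar v_i\in E^{-1}\mathbb Z^d$; numbers $\beta,\delta>0$ with $|v_i-\bar v_i|_\infty\le\delta$.

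1. Choose $\zeta>0$ with $\zeta(1+\beta\|E\|)\le\delta/(2\beta)$.
2. Choose an integer matrix $B$ such that, for every $i$,
$$Bv_i\equiv(v_i-\bar v_i)/\beta+r_i\pmod{\mathbb Z^d},\qquad |r_i|_\infty\le\zeta.$$
3. Draw $z,z'$ independently and uniformly from $[0,1)^d$, and output
$$\phi(s)=E^{-1}\big\lfloor E(s-\beta\{Bs+z\})+z'\big\rfloor.$$

Step 2 can be done one row at a time. By independence and Kronecker's theorem, the vectors $(b\cdot v_1,\dots,b\cdot v_k)$ with $b\in\mathbb Z^d$ are dense in $\mathbb T^k$. The map $\phi$ commutes with integer translations, so it also defines an aggregation of $\mathbb T^d$ with at most $|\det E|$ cells.

For the vehicle, we group the headings so that only finitely many moves matter at a time.

**Construction Vehicle**

Input: $0<\epsilon\le\min(\alpha,1/8)$.

1. *Group headings into columns.* If $\omega$ is rational, the columns are the orbits under turning, and $L$ is their size. Otherwise let $L=\lceil1/\epsilon\rceil$. Rokhlin's lemma gives a Borel set $W$ whose translates $W+j\omega$, $0\le j<L$, are disjoint and cover all but $\epsilon$ of $\mathbb T$. The columns are the sets $\{\theta_0+j\omega:0\le j<L\}$ for $\theta_0\in W$, together with the remaining headings as singletons.
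2. *Give each column a scale $Q$.* If $\lambda$ is transcendental, let $Q=\lceil4/\epsilon^2\rceil$. Otherwise let $Q$ be the least positive multiple of $\lceil2/\epsilon\rceil$ with $\|Qv(\theta)\|_{\mathbb T}\le\epsilon$ throughout the column. Let $Q_*$ be the largest scale.
3. *Label headings.* Let $q$ be the least positive multiple of $\lceil16\pi\ell\rceil Q_*$ with $\|q\omega\|_{\mathbb T}\le\epsilon$. Put $\hat\theta=\lfloor q\theta\rfloor/q$. Let $\bar v(\theta)$ be the point of $Q^{-1}\mathbb Z^2$ nearest to $v(\hat\theta)$, with a fixed rule for ties.
4. *Label positions.* If $\lambda$ is algebraic, put $\hat x=\lfloor Qx\rfloor/Q$. Otherwise obtain $\hat x$ from Drift, applied to the moves $v(\theta)$ and $\bar v(\theta)$ of the column, with $E=QI$, $\beta=\epsilon/4$ and $\delta=1/Q$.
5. Output the label $(Q,\hat\theta,\hat x)$.

When $\lambda$ is transcendental, a nontrivial integer combination of a column's moves is $v(\theta_0)$ times a nonzero constant. The moves are therefore independent for all but countably many columns. On those exceptional columns take $B=0$. On the others take the first suitable $B$ in a fixed enumeration, which is a measurable choice. All columns share the same $z,z'$.

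## 4 Analysis

We begin with the results. Constants may depend on the world. They do not depend on $n$ or $\sigma$, and they depend on $\alpha$ only in Theorem 4.1.

**Theorem 4.1** *(Planar Dichotomy) Fix a planar vehicle and $\alpha>0$, and let $n\to\infty$.*

1. *If $\lambda$ is transcendental, then $\Delta(n,\alpha)=O(n^{-1/7})$.*
2. *If $\lambda$ is a root of unity, then $\Delta(n,\alpha)=O(n^{-c})$ for some $c>0$.*
3. *Otherwise $\Delta(n,\alpha)=O(1/\log n)$. Moreover, there is a constant $C_\lambda$ such that $\Delta(n,\alpha)=\Theta(1/\log n)$ whenever $\alpha\le\ell/8$ and the maze contains a closed disc of radius $C_\lambda\ell$.*

**Theorem 4.2** *(Translations) In a badly approximable translation world, for $\alpha\le1/8$ and $n\ge C\alpha^{-d}$,*

$$\Delta(n,\alpha)=\Theta\big(n^{-1/k-1/d}/\alpha\big).$$

**Theorem 4.3** *(Expansion) In a homogeneous world with $\sigma=0$, every aggregation with cell masses $p_i$ satisfies*

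$$\Delta(\phi)\ge\frac h{256}\Big(1-\sum_ip_i^2\Big).$$

*When $S=G$, the factor $h/256$ cannot be replaced by any number larger than $h$.*

The quantity $1-\sum p_i^2$ is the error of the model that ignores its input and outputs a cell with probabilities $p_i$. So for expanding moves, no aggregate model beats blind guessing by more than a constant factor.

**Theorem 4.4** *(Noise) In a homogeneous world with $\gamma>0$, there is $\alpha_0>0$ such that for $0<\alpha,\sigma\le\alpha_0$ and $n\ge C\alpha^{-d}$,*

$$\Delta(n,\alpha)=\Theta\big(\min\{1,\ n^{-1/d}/\sigma\}\big).$$

The upper bounds in the first two theorems rest on the following property of Drift. It covers all routes of length $T$ at once, including any that a planner might choose.

**Lemma 4.5** *(Drift) The cells of Drift have sup-norm diameter at most $\beta+\|E^{-1}\|$. For every $s$ and $T$, with probability at least $1-3dT\delta/\beta$ over $z,z'$,*

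$$\phi\Big(s+\sum w_iv_i\Big)=\phi(s)+\sum w_i\bar v_i\quad\text{for all }w\in\mathbb Z^k\text{ with }\sum|w_i|\le T.$$

**Proof.** Put $y(s)=s-\beta\{Bs+z\}$. If $\phi(s)=\phi(t)$, then $|y(s)-y(t)|_\infty\le\|E^{-1}\|$. This gives the diameter bound.

If $\{Bs+z\}$ is farther than $T(\delta/\beta+\zeta)$ from the boundary of the unit cube, no fractional part wraps around, and

$$y\Big(s+\sum w_iv_i\Big)=y(s)+\sum w_i\bar v_i-\beta\sum w_ir_i.$$

If also $\{Ey(s)+z'\}$ is farther than $T\beta\zeta\|E\|$ from the boundary, the last term does not affect the floor. Since $E\bar v_i\in\mathbb Z^d$, the identity follows. The two conditions fail with total probability at most $2dT(\delta/\beta+\zeta+\beta\zeta\|E\|)\le3dT\delta/\beta$. ■

The next two lemmas give the exponential lower bound. The first says that an algebraic turning angle lets short routes reach every term of a very fine arithmetic progression.

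**Lemma 4.6** *(Short Routes) Let $\lambda$ be algebraic, of modulus one, and not a root of unity. There are $c_1,C_1>0$ such that for each large $L$ there is $w\in\mathbb C$, with $0<|w|\le e^{-c_1L}$, having the following property. For every integer $m$ with $|mw|\le1$ there are integers $b_0,\dots,b_L$ with*

$$\sum_{j=0}^Lb_j\lambda^j=mw,\qquad|b_j|\le C_1,\qquad\Big|\sum_{j=0}^Jb_j\lambda^j\Big|\le C_1\ \text{ for all }J\le L.$$

**Proof.** Let $f=\sum_{i=0}^Df_iX^i\in\mathbb Z[X]$ be the minimal polynomial of $\lambda$. Consider real polynomials of degree at most $L$ modulo multiples of $f$, with the quotient of the coefficient norm $\|\cdot\|_1$. This space has dimension $D$, and the integer polynomials project to a lattice in it. The dual lattice consists of the integer sequences $y_0,\dots,y_L$ with

$$\sum_if_iy_{j+i}=0\qquad(0\le j\le L-D),$$

and the dual norm is $\max|y_j|$.

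Let $y$ be a nonzero such sequence. Its first $D$ terms are not all zero. Write $f(X)=(X-\lambda)\sum_{i<D}g_iX^i$, and put $z_j=\sum_ig_iy_{j+i}$. Each $g_i$ is an integer polynomial in $\lambda$ of degree exactly $D-1-i$. Hence the $g_i$ are linearly independent over $\mathbb Q$, and $z_0\ne0$. The recurrence says $z_{j+1}=\lambda z_j$. Therefore

$$(L-D+1)\,\mathrm{ht}(\lambda)\le\mathrm{ht}(z_{L-D+1})+\mathrm{ht}(z_0)\le C\big(1+\log\max|y_j|\big).$$

Since $\mathrm{ht}(\lambda)>0$, every nonzero dual vector is exponentially long. By transference, the covering radius is at most $R=C'e^{-cL}$ for some $c>0$.

Approximate the constant polynomial $2R$ by a lattice point. This gives an integer polynomial $p=r+fu$, where $r,u$ are real polynomials, $\deg p,\deg r\le L$, and $\|r-2R\|_1\le R$. Set $w=p(\lambda)=r(\lambda)$. Then $R\le|w|\le3R$ and $\|r\|_1\le3|w|$.

For $|mw|\le1$, round coefficientwise and define

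$$b=mp-f\lfloor mu\rfloor=mr+f\{mu\}.$$

The first expression shows that $b$ has integer coefficients and $b(\lambda)=mw$. The second bounds its coefficients by $3+\|f\|_1$.

Finally, $f\{mu\}$ is a combination of the polynomials $X^jf$ with weights in $[0,1)$. Truncation at degree $J$ cuts through at most $D$ of these, and those left whole vanish at $\lambda$. Every partial sum is therefore at most $3+D\|f\|_1$ in modulus. ■

The second lemma is a self-correction argument in the spirit of linearity testing [14].

**Lemma 4.7** *(Long Cells) Let $\psi$ color $\{1,\dots,K\}$ with $n\le K/2$ colors, and let $\tau_m$, for $|m|<K$, be maps on colors. Call $(y,z)$ a miss if $\psi(z)\ne\tau_{z-y}(\psi(y))$. If there are at most $K^2/256$ misses, then two points of the same color are more than $K/4$ apart.*

**Proof.** Call $y$ good if at most $K/32$ pairs $(y,z)$ are misses. At most $K/8$ points are not good, so more than $n$ are good. Let $m\ge1$ be the largest distance between good points of the same color, attained by $y$ and $y+m$.

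If neither $(y,z)$ nor $(y+m,z+m)$ is a miss, then $\psi(z)=\psi(z+m)$. This equality thus fails for at most $K/16$ values of $z\le K-m$.

Suppose $m\le K/4$. Then $\psi(z)=\psi(z+2m)$ for at least $K-2m-K/8\ge3K/8$ values of $z$. For at most $K/4$ of these is $z$ or $z+2m$ not good. Hence two good points of the same color are $2m$ apart, contradicting the choice of $m$. ■

The remaining lower bounds use kernels on $S\times S$, with the $L^1(\mu\times\mu)$ norm. Write $F^g(s,t)=F(gs,gt)$ and $F^\top(s,t)=F(t,s)$, and let $\bar F=\int_GF^g\,dg$. Define

$$\Pi(s,t)=\frac{\mathbf 1\{\phi(s)=\phi(t)\}}{\mu(\text{cell of }t)},$$

with value zero on null cells. This is the density of an *in-cell pair*: a uniform state together with a uniform state from its cell. It is also the kernel of conditional expectation given $\phi$.

Let $\mathcal N$ be the operator that averages over $\sigma$-balls, and let $\Psi=\mathcal N\Pi$. When $\sigma=0$, we have $\Psi=\Psi^\top=\Pi$.

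**Lemma 4.8** *(Commutation) In a homogeneous or translation world,*

$$\operatorname{avg}_a\|\Psi^{g_a}-\Psi^\top\|_1\le8\Delta(\phi).$$

**Proof.** Fix an optimal model. Let $P_a$ be the transition operator of action $a$. The operator $\mathcal N$ is self-adjoint and commutes with $G$, so $P_a^*=P_{\bar a}$.

Put $M_a(s,t)=\bar P(\phi(t)\mid\phi(s),a)/\mu(\text{cell of }t)$. Then $\|P_a\Pi-M_a\|_1\le2e_a$ and $\Pi M_a=M_a$. Multiplication by $\Pi$ does not increase the kernel norm, so

$$\|P_a\Pi-\Pi P_a\Pi\|_1\le4e_a.$$

Transposing the same inequality for $\bar a$ gives $\|\Pi P_a-\Pi P_a\Pi\|_1\le4e_{\bar a}$. Hence $\|P_a\Pi-\Pi P_a\|_1\le4(e_a+e_{\bar a})$.

The kernels of $P_a\Pi$ and $\Pi P_a$ are $\Psi(g_as,t)$ and $\Psi^\top(s,g_a^{-1}t)$. Substitute $g_at$ for $t$ and average over $a$. ■

**Lemma 4.9** *(Averaging) If a family $(g_a)$ has expansion $h$, then every bounded kernel $F$ satisfies*

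$$h\|F-\bar F\|_1\le\operatorname{avg}_a\|F^{g_a}-F\|_1.$$

**Proof.** For an indicator function $f$ on $G$, the definition of $h$ says

$$h\iint|f(x)-f(x')|\,dx\,dx'\le\operatorname{avg}_a\int|f(g_ax)-f(x)|\,dx.$$

Integrating over level sets extends this to every bounded $f$. The left side is at least $h\int|f-\int f|$. Take $f(x)=F(xs,xt)$ and integrate over $s,t$. ■

We can now prove the theorems.

**Proof of 4.1.** *Upper bounds.* Use Construction Vehicle, whose cells have diameter at most $\epsilon$. We give a table with error $O(\epsilon)$.

On a turn, the table keeps $Q$ and $\hat x$, and shifts $\hat\theta$ by the multiple of $1/q$ nearest to $\pm\omega$. The heading leaves its column with probability at most $2\epsilon$. The shift is wrong with probability at most $\epsilon$.

On a drive, the table adds $\pm\bar v(\theta)$ to $\hat x$. This vector is determined by the label. Ignore walls for the moment.

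- If $\lambda$ is transcendental, Lemma 4.5 bounds the expected error by $6\epsilon$. Fix $z,z'$ for which the average error of the two drives is at most this.
- If $\lambda$ is algebraic, then $|Qv(\theta)-Qv(\hat\theta)|\le1/8$. So $Q\bar v(\theta)$ is the integer vector within $\epsilon$ of $Qv(\theta)$, and at each heading the prediction fails on an area of at most $2\epsilon$.

To account for walls, let the table keep the label on any cell where the drive is always blocked. New errors occur only in cells containing both a blocked and an unblocked state. Interpolate between two such states. At some point an endpoint of the step lies on a wall, or an endpoint of a wall lies on the step. Every state in the cell is within $O(\epsilon)$ of such an incidence. At each heading, this confines $x$ to an area of $O(\epsilon)$.

It remains to count cells. Dirichlet's theorem gives $q=O(Q_*/\epsilon)$. For transcendental $\lambda$ there are $O(Q^2q)=O(\epsilon^{-7})$ cells, which proves part 1.

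For algebraic $\lambda$ there are $O(Q_*^3q)$ cells. Fix a column and consider the points

$$\big(m\lceil2/\epsilon\rceil v(\theta)\big)_{\theta\in\text{column}}\bmod1,\qquad m\in\mathbb Z.$$

If $M$ sets of sup-norm diameter $\epsilon$ cover these points, the pigeonhole principle gives $Q\le M\lceil2/\epsilon\rceil$. For singletons, take $M=\lceil1/\epsilon\rceil^2$. For a root of unity, $L$ is fixed and we can take $M=\lceil1/\epsilon\rceil^{2L}$. This proves part 2.

In the remaining case, the $L$ entries of each point satisfy the recurrence given by the minimal polynomial $f$, modulo $\mathbb Z^2$. Cut $\mathbb T^{2L}$ into $(2\|f\|_1)^{2L}$ equal cubes. The difference of two points in one cube satisfies the recurrence exactly, because each residual coordinate is an integer of size at most $1/2$. The points in one cube therefore lie in an affine space of dimension at most $2D$, and $(C/\epsilon)^{2D}$ sets of diameter $\epsilon$ cover them. Thus $M=e^{O(1/\epsilon)}$, which gives the upper bound in part 3.

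*Lower bound.* Take $C_\lambda=C_1+2$. Fix an aggregation $\phi$ with at most $n$ cells of diameter at most $\ell/8$, and an optimal table. Apply Lemma 4.6 with $L=O(\log n)$ large enough that $K=\lfloor1/|w|\rfloor\ge2n$.

For $|m|<K$, define *route $m$* from the integers $b_j$ of that lemma. For $j=0,\dots,L$, drive $|b_j|$ times in the direction given by the sign of $b_j$, then turn by $+\omega$. At the end, undo all the turns.

This is a fixed sequence of $O(L)$ actions. In free space it takes $(x,\theta)$ to $(x+mwv(\theta),\theta)$ and stays within $C_1\ell$ of $x$. Let $\tau_m$ be the composition of the table along this route.

Draw $\theta$ uniformly, and draw $x$ uniformly from the disc of radius $\ell$ concentric with the given disc. Put

$$\psi(y)=\phi(x+ywv(\theta),\theta),\qquad1\le y\le K.$$

Since $K|w|\ge1/2$, indices more than $K/4$ apart correspond to positions more than $\ell/8$ apart, so they have different colors. By Lemma 4.7, more than a $1/256$ fraction of the pairs $(y,z)$ are misses, for every $(x,\theta)$.

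Now fix $(y,z)$. A miss requires a wrong prediction somewhere along route $z-y$, started from $(x+ywv(\theta),\theta)$. This route stays in the given disc and is never blocked. Each state on it is the image of $(x,\theta)$ under a volume-preserving bijection, so its density relative to $\mu$ is at most $1/(\pi\ell^2)$. Every $e_a$ is at most $4\Delta(\phi)$. A union bound along the route, averaged over $(y,z)$, gives

$$\frac1{256}\le O(L)\cdot\frac{4\Delta(\phi)}{\pi\ell^2}.$$

Hence $\Delta(\phi)=\Omega(1/\log n)$. ■

**Proof of 4.2.** *Upper bound.* For real $Q\ge1$, consider the lattice

$$\big\{(b/Q,\ Q^{d/k}(V^\top b-p)):b\in\mathbb Z^d,\ p\in\mathbb Z^k\big\}.$$

Its dual consists of the vectors $(Q(Vw+m),-Q^{-d/k}w)$ with $w\in\mathbb Z^k$ and $m\in\mathbb Z^d$. By (1), every nonzero dual vector has sup norm at least $\min(1,c_0)$. Transference bounds the sup-norm covering radius by a constant $R\ge1$.

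Approximate $2dR$ times each of the first $d$ coordinate vectors by a lattice point, and use the resulting vectors $b$ as the rows of $E$. Then

$$E=2dRQ(I+Z),\qquad\|Z\|\le\tfrac12,\qquad\|Ev_i\|_{\mathbb T}\le RQ^{-d/k}.$$

It follows that $|\det E|\le(3dRQ)^d$ and $\|E^{-1}\|\le1/(dRQ)$. In particular, each $v_i$ is within $\delta=Q^{-1-d/k}$ of $E^{-1}\mathbb Z^d$.

Choose $Q$ so that $(3dRQ)^d=n$. The assumption on $n$ ensures $Q\ge1$ and $\|E^{-1}\|\le\alpha/2$. The moves are independent by (1). Lemma 4.5 with $\beta=\alpha/2$ and $T=1$ now gives cells of diameter at most $\alpha$ and expected error at most $6d\delta/\alpha$, as required.

*Lower bound.* Let $\Delta=\Delta(\phi)$, and let $\langle\cdot\rangle$ denote the representative in $(-1/2,1/2]^d$. The offset of a state from the centroid of its cell is

$$u(s)=\int\Pi(s,t)\langle s-t\rangle\,dt.$$

Since $\alpha\le1/8$, states $s,s'$ in the same non-null cell satisfy $u(s)-u(s')=\langle s-s'\rangle$. Also,

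$$u(s+v_i)-u(s)=\int(\Pi^{v_i}-\Pi)(s,t)\langle s-t\rangle\,dt,$$

and both kernels vanish when $\|s-t\|_{\mathbb T}>\alpha$. By Lemma 4.8,

$$\sum_iE|u(s+v_i)-u(s)|_\infty\le8k\alpha\Delta.$$

Let $r=\lceil(2n)^{1/k}\rceil$. Telescoping gives $E|u(s+Vw)-u(s)|_\infty\le8kr\alpha\Delta$ for each $w\in\{0,\dots,r\}^k$. Choose $s$ so that the same bound holds on average over $w$, and so that all the points $s+Vw$ lie in non-null cells.

At least half of the $w$, hence more than $n$ of them, satisfy $|u(s+Vw)-u(s)|_\infty\le16kr\alpha\Delta$. Two of these, $w\ne w'$, give points in the same cell. Therefore

$$c_0r^{-k/d}\le\|V(w-w')\|_{\mathbb T}\le32kr\alpha\Delta.$$

Since $r=O(n^{1/k})$, this is the claimed bound. ■

For the last two proofs, let $\nu_t$ be the probability measure with density $\bar\Psi(\cdot,t)$, and put $\rho(t,t')=\mathrm{TV}(\nu_t,\nu_{t'})$. This is a $G$-invariant pseudometric. It is continuous because translation is continuous in $L^1$. Since $\Psi(\cdot,t)$ depends only on the cell of $t$, the triangle inequality gives, for an in-cell pair,

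$$E\rho(t,t')\le\|\Psi-\bar\Psi\|_1.\tag{2}$$

**Proof of 4.3.** Let $I=1-\sum p_i^2=\frac12\|\Pi-1\|_1$. Lemmas 4.8 and 4.9 give $h\|\Pi-\bar\Pi\|_1\le8\Delta(\phi)$. It therefore suffices to show $I\le32\xi$ for every $\xi>\|\Pi-\bar\Pi\|_1$. We may assume $\xi<1/32$.

Because $\rho$ is invariant, its integrals against $\Pi$ and $\bar\Pi$ agree. By (2) and transitivity, $\int\rho(s,t)\,d\nu_t(s)\le\xi$ for every $t$.

Let $B_\eta(t)$ be the closed $\rho$-ball, and let $m(\eta)$ be its $\mu$-measure, which does not depend on $t$. Take $\eta=4\xi$. Markov's inequality gives $\nu_t(B_\eta(t))\ge3/4$, so $m(\eta)>0$. For $t'\in B_{2\eta}(t)$,

$$\nu_{t'}(B_\eta(t))\ge\tfrac34-8\xi>\tfrac12.$$

The average of $\nu_{t'}$ over all $t'$ is $\mu$. Integrating therefore gives $m(\eta)>m(2\eta)/2$.

The compact sets $A_\eta=\{g:\rho(t,gt)\le\eta\}$ have Haar measure $m(\eta)$ and satisfy $A_\eta A_\eta\subset A_{2\eta}$. Kemperman's inequality gives $m(2\eta)\ge\min(1,2m(\eta))$. Together, the two inequalities force $m(2\eta)=1$. Hence $\mathrm{TV}(\nu_t,\mu)\le8\xi$, and $I\le\xi/2+8\xi$.

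For the final assertion, partition $G$ into a set $B$ and its complement, and use the table that never changes cell. Its average error divided by $I$ is exactly the ratio in the definition of $h$. ■

**Proof of 4.4.** Choose $\alpha_0$ so that $5\alpha_0$ is less than the injectivity radius. A ball of radius $r\le\alpha_0$ has measure $\mathrm{vol}(r)=\Theta(r^d)$, and $\mathrm{vol}'(r)=O(r^{d-1})$.

*Upper bound.* Take the Voronoi cells of a maximal $r$-separated set, with $r=\Theta(n^{-1/d})$ chosen to give at most $n$ cells. The assumption on $n$ makes their diameters at most $\alpha$. Let each cell use the transitions of its center. When $r\le\sigma$, the error is at most $1-\mathrm{vol}(\sigma-r)/\mathrm{vol}(\sigma)=O(r/\sigma)$. Otherwise it is at most $1$.

*Lower bound.* Lemma 4.8 and its transpose give

$$\operatorname{avg}_{a,b}\|\Psi^{g_ag_b}-\Psi\|_1\le16\Delta(\phi).$$

The products $g_ag_b$ have spectral gap at least $\gamma$. By Lemma 4.9 and (2), an in-cell pair satisfies

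$$E\rho(t,t')\le16\Delta(\phi)/\gamma.\tag{3}$$

Choose $r\le\alpha$ so that an in-cell pair is at distance at most $r$ with probability at least $3/4$, and at distance at least $r$ with probability at least $1/4$. Each cell contributes at most $\mathrm{vol}(r)$ to the first probability. Thus $n\,\mathrm{vol}(r)\ge3/4$, and $r=\Omega(n^{-1/d})$.

The kernel $\Psi$ is the density of an in-cell pair with noise applied to one member. It gives mass at least $3/4$ to pairs within distance $r+\sigma$, and so does $\bar\Psi$. By transitivity, every $\nu_t$ gives mass at least $3/4$ to the ball of radius $r+\sigma$ about $t$. Hence $\rho(t,t'')\ge1/2$ whenever $t$ and $t''$ are more than $2(r+\sigma)$ apart.

Let $t,t'$ be at distance $r'\in[r,\alpha]$. Geodesics of $S$ are orbits of one-parameter subgroups. So there is $g\in G$ with $gt=t'$ such that $g^jt$ is at distance $jr'$ from $t$ whenever $jr'\le5\alpha_0$. Take $j=\lfloor2(r+\sigma)/r'\rfloor+1$, for which $jr'\le5\alpha_0$. Invariance and the triangle inequality give

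$$\tfrac12\le\rho(t,g^jt)\le j\rho(t,t')\le(3+2\sigma/r)\,\rho(t,t').$$

An in-cell pair is of this kind with probability at least $1/4$. Substituting in (3),

$$\Delta(\phi)\ge\frac{\gamma}{128(3+2\sigma/r)}=\Omega\big(\min\{1,n^{-1/d}/\sigma\}\big).\qquad■$$

## 5 Discussion

The advantage of local modeling over Markov aggregation depends on the motion. It is at most polynomial for all but countably many planar turning angles, and exponential for some very ordinary ones.

In three dimensions the advantage can be infinite. Suppose a flying vehicle has the six turns of Section 2, and no cell contains more than half of the attitudes at any position. Applying Theorem 4.3 at each position shows that the average error on the turns is at least $(1-\sqrt5/3)/512$, whatever the maze and the number of cells.

Small noise preserves this contrast. On a torus, the error of a fixed aggregation is continuous at $\sigma=0$, so the number of cells needed for a given error stays bounded as the noise vanishes. With a spectral gap it grows as $\sigma^{-d}$. More accurate actuators then require a larger aggregate model.

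These results concern the Markov property. A non-Markov aggregation can still support a good policy, for instance when the optimal action values are smooth. The cells produced by Drift are highly disconnected, and we do not bound the precision needed to evaluate their labels. We also do not know the best exponent in part 1 of Theorem 4.1, or whether connected cells can achieve a polynomial rate there.
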